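# Greedy Min-Max Equilibria Against All Local Deviations: A Dimension-Independent Algorithm and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the greedy min-max framework, the max-player answers an update of the min-player by following a path along which the loss rises at rate at least $\varepsilon$. Existing algorithms protect their output only against *random* updates of the min-player. We determine when it can be protected against *all* updates within a radius $r$, up to an error $\delta$. For bounded smooth nonconvex-nonconcave losses with Lipschitz Hessian, on arbitrary convex domains, a deterministic algorithm attains $r=\Omega(\sqrt{\varepsilon\delta})$ with $O((\varepsilon\delta)^{-5/2})$ function and gradient evaluations, in any dimension. This radius is optimal up to polylogarithmic factors: a radius $N(\delta+\sqrt{\varepsilon\delta})$ requires $2^{N^{\Omega(1)}}$ evaluations. A polynomial improvement is PPAD-hard at every fixed order of smoothness. If only the gradient is Lipschitz, the trivial radius $\delta$ is already essentially optimal. We also give a second-order version of the algorithm, which excludes min-min points.

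## 1 Introduction

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ be nonempty closed convex sets, and let $f$ be a smooth loss. We are interested in local solutions of
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$$
when $f$ is neither convex in $x$ nor concave in $y$. On constrained domains, even a first-order stationary point takes exponentially many queries to find [3]. A tractable theory therefore needs a different solution concept.

Mangoubi and Vishnoi [14] and Keswani, Mangoubi, Sachdeva and Vishnoi [12] proposed one, in which the max-player responds along greedy paths. The local equilibrium first formulated in [12, Section 3.1] asks that *no* nearby $x$ help the min-player once this response is counted. The resulting objective is discontinuous, so [12] relaxes the requirement: an update drawn from a given proposal distribution $Q$ should be *unlikely* to help.

This relaxation can miss large improvements. Isotropic proposals barely detect the slope of $f(x,y)=x_1$ in high dimension. Gradient proposals can fail even on a bilinear game (Section 3.1). We ask whether the original requirement, with its quantifier over all nearby $x$, can be met efficiently.

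**Our contributions.** Call $(x^\star,y^\star)$ an $(\varepsilon,\delta,r)$-equilibrium if the max-player has no greedy move of rate $\varepsilon$, and no update of length at most $r$ gains the min-player more than $\delta$ after the greedy response. With all smoothness constants normalized to $1$, the radius $r=\delta$ is trivial.

1. If $f$ has Lipschitz Hessian, then the radius $\sqrt{\varepsilon\delta}/12$ is attainable from any initial point, on any convex domain, with $O((\varepsilon\delta)^{-5/2})$ first-order oracle calls (Theorem 3.3). The algorithm also outputs a *single path* that answers every deviation in the ball.
2. The largest tractable radius is $\delta+\sqrt{\varepsilon\delta}$ for Lipschitz Hessians and $\delta$ for Lipschitz gradients, up to polylogarithmic factors (Theorem 3.5). So under the smoothness assumption of [12], some relaxation such as $Q$ is unavoidable on constrained domains.
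3. More smoothness does not move the threshold by a polynomial factor, unless PPAD is solvable in polynomial time (Theorem 3.6).
4. For an unconstrained max-player, with one more derivative, $y^\star$ can also be made an approximate second-order local maximum (Theorem 3.4).

**Discussion of equilibrium.** An $(\varepsilon,\delta,r)$-equilibrium satisfies the definition of [12] with failure probability zero, simultaneously for all $Q$ supported on feasible updates of length at most $r$. The ratio $\delta/r=12\sqrt{\delta/\varepsilon}$ plays the role of a gradient norm, and it can be made arbitrarily small. For instance, if $f$ does not depend on $y$ and $\mathcal X=\mathbb R^d$, the definition gives $\|\nabla f(x^\star)\|\le\delta/r+r/2$.

If $f(x,\cdot)$ is $\mu$-strongly concave, then $\max_y f(x^\star,y)\le f(x^\star,y^\star)+\varepsilon^2/(2\mu)$. In that case $x^\star$ minimizes the true objective $\max_yf(\cdot,y)$ over the ball, up to an error $\delta+\varepsilon^2/(2\mu)$.

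**Discussion of assumptions.** Write $f\in\mathcal F_p$ if, on $\mathcal X\times\mathcal Y$, we have $|f|\le1$, the derivatives of orders $1,\dots,p$ have operator norm at most $1$, and the $p$th derivative is $1$-Lipschitz. Other constants are handled by rescaling $f$, $\varepsilon$ and $\delta$. The class $\mathcal F_1$ corresponds to the assumptions of [12], and $\mathcal F_2$ to those of [14].

When both players are unconstrained, gradient descent in $(x,y)$ jointly finds an approximate stationary point, as noted in [14], although it may be a min-min point. Theorem 3.3 is therefore of interest mainly with constraints, and Theorem 3.4 is the relevant statement without them.

## 2 Related Work

**Local frameworks.** Local minimax points need not exist [11]. Hu and Simchi-Levi [10] prove convergence to calm local minimax points when one exists and all stationary points are nondegenerate. Fiez, Jin, Netrapalli and Ratliff [7] optimize against a prescribed collection of smooth adversary algorithms. Other works replace the inner player by a constraint or penalty on its stationarity. They obtain KKT points of the relaxed problem [1], or stationary points of the game under a regularity condition [6]. These results do not bound the greedy response over a whole ball.

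**Hardness.** Daskalakis, Skoulakis and Zampetakis [5] proved hardness of stationary points under joint constraints. For product constraints, Bernasconi and Castiglioni [2] proved PPAD-hardness. With Celli and Hollender, they then proved an exponential query bound [3] and hardness for quadratics [4]. Our reductions start from the last two results. A reduction is needed because greedy equilibria need not be stationary. Ours has the same outline as [2], in that a gadget either works as intended or reveals a solution. Hiding an improvement near the algorithm's output is also the source of hardness in nonsmooth minimization [13].

**Greedy paths.** The closest works are [12], which tests the min-player's objective against $Q$, and [14], which tests a Gaussian smoothing of it. We take from them the framework and the outer loop, which accepts a move when the loss falls and then slightly raises the threshold $\varepsilon$. The new step is a certificate for all deviations at once. It uses common ascent directions, as in multicriteria optimization [8]. We compute them by a switching subgradient method [15], analyzed with the regret bound of [16] and the averaging of best responses from [9].

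## 3 Theoretical Results

### 3.1 Framework and Equilibrium

**Definition 3.1** ([12]). A path $\gamma:[0,\tau]\to\mathcal Y$, with $\tau\ge0$, is *$\varepsilon$-increasing for $f(x,\cdot)$* if it is continuous and, at all but finitely many $t$, it is differentiable with
$$\|\gamma'(t)\|\le1,\qquad \tfrac{d}{dt}f(x,\gamma(t))\ge\varepsilon .$$
Let $P_\varepsilon(x,y)$ be the set of endpoints of such paths starting at $y$, and let
$$\mathcal L_\varepsilon(x,y)=\sup_{z\in P_\varepsilon(x,y)}f(x,z).$$

**Definition 3.2.** For $\varepsilon,\delta,r>0$, a point $(x^\star,y^\star)$ is an *$(\varepsilon,\delta,r)$-equilibrium* if $P_\varepsilon(x^\star,y^\star)=\{y^\star\}$ and
$$\mathcal L_\varepsilon(x,y^\star)\ge f(x^\star,y^\star)-\delta\qquad\text{for all }x\in\mathcal X\text{ with }\|x-x^\star\|\le r. \tag{1}$$

The first condition is equivalent to the condition on the max-player in [12]. The difference lies in (1), which [12] requires only with probability $1-\omega$ over $x-x^\star\sim Q$.

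**Comparison to gradient proposals.** Let $f(x,y)=-x_1+y(x_1+x_2)$ on $[-1,1]^2\times[0,1]$, and let $\delta<\varepsilon<1$. At $x^\star=(0,\varepsilon-\delta)$, $y^\star=0$, the max-player cannot move.

A gradient proposal has the form $(t,0)$. If $t\le\delta$, it gains at most $\delta$. If $t>\delta$, the max-player moves to $y=1$ and the loss rises. So this point passes the test of [12] for every step size. Yet the update $(t,-t)$ gains $t$, for any $t\le1$, and draws no response.

### 3.2 Algorithm

We use oracles $F$ and $G=(G_x,G_y)$ satisfying $|F-f|\le\xi$ and $\|G-\nabla f\|\le\xi$. The parameters $h,r,\xi,\eta,T,J$ are set in Section 5. The basic move of the max-player is $\mathrm{Step}(x,y)$, which computes $g=G_y(x,y)$ and returns
$$z\in\operatorname{argmax}\{\langle g,z'-y\rangle: z'\in\mathcal Y,\ \|z'-y\|\le h\},\qquad \sigma=\langle g,z-y\rangle/h\ge0 .$$

**Algorithm 1 (min-max optimization).** Input: an initial point $(\bar x,\bar y)$.

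1. Repeat $(\bar y,\sigma)\leftarrow\mathrm{Step}(\bar x,\bar y)$ until $\sigma\le\varepsilon/4$. Set $e\leftarrow\varepsilon/2$.
2. Set $V\leftarrow F(\bar x,\bar y)$ and $y_0\leftarrow\bar y$.
3. For $j=0,\dots,J-1$, run Algorithm 2 on $(\bar x,y_j,V,e)$.
   - If it returns a pair $(x',y')$, *accept*: set $(\bar x,\bar y,e)\leftarrow(x',y',e+8h)$ and go to Line 2.
   - If it returns a point $y^+$, set $y_{j+1}\leftarrow y^+$.
4. Return $(x^\star,y^\star,\varepsilon^\star)=(\bar x,\bar y,e)$ and the polygonal path $\Gamma$ through $y_0,\dots,y_J$.

**Algorithm 2 (common ascent step).** Input: $(\bar x,y,V,e)$.

1. Set $B\leftarrow\{x\in\mathcal X:\|x-\bar x\|\le r\}$, $x_1\leftarrow\bar x$ and $I\leftarrow\emptyset$.
2. For $t=1,\dots,T$:
   - (a) If $F(x_t,y)>V-\delta/2$, set $q_t\leftarrow G_x(x_t,y)$ and go to (d).
   - (b) Set $(z_t,\sigma_t)\leftarrow\mathrm{Step}(x_t,y)$. If $\sigma_t\le e+6h$, return the pair $(x_t,z_t)$.
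   - (c) Set $q_t\leftarrow\big(G_x(x_t,z_t)-G_x(x_t,y)\big)/h$ and add $t$ to $I$.
   - (d) Set $x_{t+1}\leftarrow\mathrm{Proj}_B(x_t-\eta q_t)$.
3. Return the point $y^+=|I|^{-1}\sum_{t\in I}z_t$, or $y^+=y$ if $I=\emptyset$.

Apart from oracle calls and vector arithmetic, the only operations are projection and linear maximization over a domain intersected with a ball.

### 3.3 Convergence Guarantee

**Theorem 3.3 (Main result).** *Let $f\in\mathcal F_2$ and $\varepsilon,\delta\in(0,1]$. From any initial point, Algorithm 1 makes $O((\varepsilon\delta)^{-5/2})$ oracle calls and returns an $(\varepsilon^\star,\delta,r)$-equilibrium with*
$$\varepsilon^\star\in[\varepsilon/2,\varepsilon],\qquad r=\sqrt{\varepsilon\delta}/12 .$$
*Moreover, for every $x\in\mathcal X$ with $\|x-x^\star\|\le r$, some initial portion of $\Gamma$ is $\varepsilon^\star$-increasing for $f(x,\cdot)$ and ends at a value of at least $f(x^\star,y^\star)-\delta$.*

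The implied constant is absolute. In particular, it depends neither on the dimension nor on the domains.

The theorem also covers unbiased stochastic oracles with variance $O(1)$. If $K$ is the bound on the number of calls, average $O(K/\xi^2)$ fresh samples per call. By Chebyshev's inequality and a union bound, all calls are then $\xi$-accurate with probability at least $9/10$.

To exclude min-min points, let $\mathcal Y=\mathbb R^d$ and give the max-player one more kind of move. An *$\varepsilon$-curvature step* goes from $y$ to $y+\sqrt\varepsilon\,u$, where $u$ is a unit vector with
$$u^\top\nabla^2_{yy}f(x,y)u\ge\sqrt\varepsilon,\qquad\langle\nabla_yf(x,y),u\rangle\ge0 .$$
A *second-order equilibrium* is defined as in Definition 3.2, with $P_\varepsilon$ now generated by finite concatenations of $\varepsilon$-increasing paths and $\varepsilon$-curvature steps. At such a point $\|\nabla_yf\|\le\varepsilon$ and $\nabla^2_{yy}f\preceq\sqrt\varepsilon\,\mathrm{Id}$. This is the condition on the max-player in [14].

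**Theorem 3.4.** *Let $\mathcal Y=\mathbb R^d$, $f\in\mathcal F_3$, $0<\varepsilon\le1/4$ and $0<\delta\le\varepsilon^2$. A deterministic algorithm finds a second-order $(\varepsilon^\star,\delta,\sqrt{\varepsilon\delta}/12)$-equilibrium, with $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$, using $O((\varepsilon\delta)^{-5/2})$ evaluations of $f$, $\nabla f$ and $\nabla^2_{yy}f$.*

### 3.4 Optimality of the Radius

In both lower bounds, the algorithm is free to choose any $\varepsilon^\star\in(0,\varepsilon]$.

**Theorem 3.5.** *There is a constant $c>0$ such that the following holds for $p\in\{1,2\}$, all sufficiently large $N$, and all $\varepsilon,\delta\in(0,1/N]$. Suppose a deterministic algorithm finds an $(\varepsilon^\star,\delta,r)$-equilibrium with*
$$r=N\big(\delta+(\varepsilon\delta)^{1/p}\big)$$
*for every $f\in\mathcal F_p$ on boxes $\mathcal X,\mathcal Y$ of dimension at most $N$. Then it makes at least $2^{N^c}$ exact queries to $(f,\nabla f)$ in the worst case.*

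When $\varepsilon$ and $\delta$ are polynomially related, this bound is superpolynomial already for $N=\log^{2/c}(1/(\varepsilon\delta))$. Conversely, Line 1 of Algorithm 1 alone achieves $r=\delta$ for $f\in\mathcal F_1$, because $f$ is $1$-Lipschitz. Together with Theorem 3.3, this gives the two thresholds stated in the introduction.

**Theorem 3.6.** *Fix $p\ge2$ and $c\in(0,1/6]$. Finding an $(\varepsilon^\star,\delta,(\varepsilon\delta)^{1/2-c})$-equilibrium of $f\in\mathcal F_p$ on a product of boxes is PPAD-hard. This holds even if $\delta=\varepsilon^2$ is inverse polynomial in the input size and $f$ is an explicit polynomial in the variables and in $\sin y_i,\cos y_i$.*

Neither result comes from a failure of existence. On boxes an exact stationary point always exists, and it is an $(\varepsilon,\delta,\sqrt{2\delta})$-equilibrium for every $\varepsilon>0$.

## 4 Proof Overview

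**Step 1: One direction answers all deviations.** Suppose the max-player has walked from $\bar y$ to $y$. Call $x\in B$ *unanswered* if $f(x,y)$ is still noticeably below $f(\bar x,\bar y)$. Up to errors of order $r^2$, both $f(x,y)$ and $\nabla_yf(x,y)$ are affine in $x$. The gradients at the unanswered points therefore form an approximately convex set.

If this set contains a vector of norm about $e$ or less, we have found a point of lower loss at which the max-player is stuck, and we accept it. Otherwise, separation gives one direction that ascends at rate $e$ for every unanswered $x$. Following such directions eventually answers all of $B$.

**Step 2: The origin of the radius.** Each acceptance lowers $f$ by $\Omega(\delta)$ and raises the threshold $e$ by $O(r^2)$. The total rise is $O(r^2/\delta)$, which must be $O(\varepsilon)$.

**Step 3: A larger radius lets the min-player freeze its opponent.** Take a game whose stationary points are hard to find, and stretch the max-player's domain by about $1/\varepsilon$. At a point that is not stationary in $x$, the min-player gains $\delta$ by moving a distance of about $\delta$. This changes $\nabla_yf$ by only about $\varepsilon\delta$.

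A function in $\mathcal F_p$ can conceal, within distance $r$, a change of size $r^p$ in $\nabla_yf$. Once $r^p\gg\varepsilon\delta$, a concealed move can cancel the change and keep the max-player stuck. We arrange that finding a concealed move is itself as hard as solving the original game.

## 5 Proof of Theorem 3.3

**Setting parameters.** Let
$$h=\frac{\varepsilon\delta}{144},\quad r=\sqrt h,\quad \xi=h^2,\quad \eta=\frac h4,\quad T=\Big\lceil\frac5h\Big\rceil,\quad J=\Big\lceil\frac{2r}{\varepsilon h}\Big\rceil .$$
Define the *slope* $\rho(x,y)$ as the least $\rho\ge0$ such that
$$\langle\nabla_yf(x,y),w-y\rangle\le\rho\|w-y\|\qquad\text{for all }w\in\mathcal Y.$$

**Proposition 5.1.** *Let $f\in\mathcal F_1$. If $\rho(x,y)<e$, then $P_e(x,y)=\{y\}$. If $P_e(x,y)=\{y\}$, then $\rho(x,y)\le e$.*

*Proof.* An $e$-increasing path of positive duration from $y$ satisfies
$$et\le f(x,\gamma(t))-f(x,y)\le\rho(x,y)t+t^2/2 .$$
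Letting $t\to0$ gives $\rho(x,y)\ge e$. Conversely, if $\rho(x,y)>e$, some feasible unit direction has derivative greater than $e$. A short segment in that direction is $e$-increasing. ∎

**Proposition 5.2.** *If $(z,\sigma)=\mathrm{Step}(x,y)$, then $\rho(x,z)<\sigma+2h$.*

*Proof.* Take $w\in\mathcal Y$ and put $R=h+\|w-z\|\ge\|w-y\|$. The point $y+(h/R)(w-y)$ is feasible in the maximization defining $z$, so $\langle g,w-y\rangle\le\sigma R$. Subtracting $\langle g,z-y\rangle=\sigma h$ gives $\langle g,w-z\rangle\le\sigma\|w-z\|$. Finally, $\|\nabla_yf(x,z)-g\|\le h+\xi<2h$. ∎

### 5.1 Step 1: Bounding the Number of Oracle Calls

**Lemma 5.3.** *Algorithm 1 stops after $O((\varepsilon\delta)^{-5/2})$ oracle calls. Whenever it reaches Line 2, we have $\rho(\bar x,\bar y)<e$ and $e\in[\varepsilon/2,\varepsilon]$.*

*Proof.* In Line 1, each step with $\sigma>\varepsilon/4$ raises $f$ by at least $h\sigma-h\xi-h^2/2\ge h\varepsilon/8$. So Line 1 takes $O(1/(\varepsilon h))$ steps. By Proposition 5.2, it ends with $\rho<\varepsilon/4+2h<\varepsilon/2$.

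Now suppose a pair $(x_t,z_t)$ is accepted. By Proposition 5.2, $\rho(x_t,z_t)<e+8h$, which is the new threshold. Since test (a) failed,
$$f(x_t,z_t)\le V-\delta/2+\xi+h\le f(\bar x,\bar y)-\delta/2+2\xi+h\le f(\bar x,\bar y)-\delta/4 .$$
As $|f|\le1$, there are at most $8/\delta$ acceptances. Hence $e\le\varepsilon/2+64h/\delta\le\varepsilon$ throughout.

The number of calls after Line 1 is at most $(8/\delta+1)(1+4JT)=O(h^{-5/2})$. ∎

### 5.2 Step 2: Proving That the Output Is an Equilibrium

**Proposition 5.4 (Common ascent).** *Suppose Algorithm 2 returns a point $y^+$, and let $v=(y^+-y)/h$. For every $x\in B$ with $f(x,y)\le V-3\delta/4$, the path $\tau\mapsto y+\tau v$, $\tau\in[0,h]$, is $e$-increasing for $f(x,\cdot)$.*

*Proof.* By convexity, the path lies in $\mathcal Y$ and $\|v\|\le1$. Define functions on $\mathcal X$ by
$$\psi_t=\begin{cases}f(\cdot,y),&t\notin I,\\ \langle\nabla_yf(\cdot,y),\,z_t-y\rangle/h,&t\in I.\end{cases}$$
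Since $f\in\mathcal F_2$, each $\nabla\psi_t$ is $1$-Lipschitz and has norm at most $1$.

We have $\|q_t-\nabla\psi_t(x_t)\|\le3h$. For $t\notin I$ the error is at most $\xi$. For $t\in I$ it is at most $h/2+2\xi/h$, by Taylor's theorem. In particular, $\|q_t\|\le2$.

Fix $x$ as in the statement. Using $\|x_t-x\|\le2r$, $r^2=h$ and $r\le1/12$, we get
$$\langle q_t,x_t-x\rangle\ge\psi_t(x_t)-\psi_t(x)-2r^2-6hr\ge\psi_t(x_t)-\psi_t(x)-3h. \tag{2}$$
If $t\notin I$, then $\psi_t(x_t)-\psi_t(x)\ge\delta/4-\xi\ge4h$. If $t\in I$, then $\psi_t(x_t)\ge\sigma_t-\xi\ge e+5h$. Summing (2) over $t$ yields
$$\sum_{t=1}^T\langle q_t,x_t-x\rangle\ge hT+\sum_{t\in I}\big(e+h-\psi_t(x)\big). \tag{3}$$

On the other hand, projection onto $B$ is nonexpansive, so
$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\eta\langle q_t,x_t-x\rangle+4\eta^2 .$$
Telescoping, and using $hT\ge5$, gives
$$\sum_{t=1}^T\langle q_t,x_t-x\rangle\le\frac{r^2}{2\eta}+2\eta T=2+\frac{hT}2<hT. \tag{4}$$

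By (3) and (4), the sum over $I$ in (3) is negative. Hence $I\neq\emptyset$ and
$$\langle\nabla_yf(x,y),v\rangle=\frac1{|I|}\sum_{t\in I}\psi_t(x)>e+h .$$
Along the path, $\nabla_yf(x,\cdot)$ changes by at most $h$. The derivative of $f$ along the path therefore stays above $e$. ∎

*Proof of Theorem 3.3.* Lemma 5.3 gives the oracle bound and the range of $\varepsilon^\star$. With Proposition 5.1, it also gives $P_{\varepsilon^\star}(x^\star,y^\star)=\{y^\star\}$.

Fix $x\in\mathcal X$ with $\|x-x^\star\|\le r$, and consider the last execution of Line 3. Let $j$ be the first index below $J$ with $f(x,y_j)>V-3\delta/4$, or $j=J$ if there is none. By Proposition 5.4, the portion of $\Gamma$ from $y_0=y^\star$ to $y_j$ is an $\varepsilon^\star$-increasing path of duration $jh$.

If $j<J$, then
$$f(x,y_j)>f(x^\star,y^\star)-\xi-3\delta/4\ge f(x^\star,y^\star)-\delta .$$
If $j=J$, then
$$f(x,y_J)\ge f(x,y^\star)+\varepsilon^\star Jh\ge\big(f(x^\star,y^\star)-r\big)+r .$$
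In both cases (1) holds. ∎

## 6 Proof of Theorems 3.5 and 3.6

Let $H$ be a $C^1$ function on $[0,1]^n\times[0,1]^n$. Its *gaps* at $(x,y)$ are the $4n$ numbers
$$\partial_{x_i}H(x,y)\,(x_i-b),\qquad\partial_{y_i}H(x,y)\,(b-y_i),\qquad i\in[n],\ b\in\{0,1\}.$$
A point is *$\alpha$-stationary* if all its gaps are at most $\alpha$. A $0$-stationary point exists, by Brouwer's theorem applied to projected gradient descent-ascent. We use the following two results.

**Fact A** ([3, Theorem 6.1]). *For some $\alpha_0=1/\mathrm{poly}(n)$, finding an $\alpha_0$-stationary point of $\Phi:[0,1]^{2n}\to[-1,1]$, where $\Phi$ and $\nabla\Phi$ are $1$-Lipschitz, requires $2^{n^{\Omega(1)}}$ queries to $(\Phi,\nabla\Phi)$ in the worst case.*

**Fact B** ([4, Theorem 4.1]). *Finding an $\alpha$-stationary point of a quadratic polynomial with coefficients in $[-1,1]$ is PPAD-hard for inverse polynomial $\alpha$.*

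### 6.1 Step 1: From Equilibria to Stationary Points

A *lock* is a smooth function $\kappa:[0,1]^D\to\mathbb R$ with $\max\kappa\ge1$. A *key* is a point where $\kappa>0$.

**The construction.** Fix $p$, a smooth $H$, a lock $\kappa$, and $\alpha\in(0,1]$. Let $\Lambda\ge\max(n,D,1/\alpha)$ bound $|H|$, $|\kappa|$, and the norms of their derivatives up to order $p+1$.

For parameters $s\le1\le M$, the min-player controls $x\in[0,1]^n$ and $4n$ *registers* $w_{ij}\in[0,s]^D$, where $i\in[n]$ and $j\in[4]$. The max-player controls $y\in[0,M]^n$. Put
$$R(w,y)=\sum_{i=1}^n\Big[\big(\kappa(w_{i1})-\kappa(w_{i2})\big)\sin y_i+\big(\kappa(w_{i3})-\kappa(w_{i4})\big)\cos y_i\Big],$$
and let $f=f_0+f_1$, where
$$f_0(x,y)=\frac1AH\Big(x,\frac yM\Big),\qquad f_1(w,y)=\frac{\theta s^k}{A}R\Big(\frac ws,\frac y\theta\Big).$$
We use two settings of $(k,\theta)$. The *general* setting is $(p,s)$. The *quadratic* setting is $(2,1)$, and it is used only when $\kappa$ is a quadratic polynomial.

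Differentiating $f_1$ a total of $a$ times in $w$ and $a'$ times in $y$, with $a+a'\le p+1$, produces the scale factor $s^{k-a}\theta^{1-a'}$. In the general setting this is at most $1$. In the quadratic setting it is at most $1$ for $a\le2$, and the derivative vanishes for $a>2$. Hence some $A=\mathrm{poly}(\Lambda)$ with $A\ge\Lambda$, independent of $s$ and $M$, ensures $f\in\mathcal F_p$. It also ensures
$$\|\nabla^2_{xx}f_0\|\le1,\qquad\|\nabla^2_{yx}f_0\|\le1/M. \tag{5}$$

**Setting parameters.** Let $\beta=\alpha/(2A)$ and $N_0=8A\Lambda/\beta^2=\mathrm{poly}(\Lambda)$. For $\varepsilon,\delta\le1/N_0$, set
$$M=\beta/\varepsilon,\qquad\nu=\varepsilon\delta/\beta^2,\qquad s=(2A\nu)^{1/k}.$$
Then $s\le1\le M$, $\ \delta\le\beta^2$, $\ 8\Lambda\nu\le\varepsilon$, and $f_1=2\nu\theta\,R(w/s,y/\theta)$.

**Lemma 6.1.** *Let $((x^\star,w^\star),y^\star)$ be an $(\varepsilon^\star,\delta,r)$-equilibrium of $f$, with $0<\varepsilon^\star\le\varepsilon$ and $r\ge N_0(\delta+(\varepsilon\delta)^{1/k})$. Then either some $w^\star_{ij}/s$ is a key, or $(x^\star,y^\star/M)$ is $\alpha$-stationary for $H$.*

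*Proof.* Assume that no $w^\star_{ij}/s$ is a key. Let $f^\star$ and $g^\star$ be the values of $f$ and $\nabla_yf$ at the equilibrium.

*The gaps in $y$.* By Proposition 5.1, the slope at the equilibrium is at most $\varepsilon^\star$. So $g_i^\star(bM-y_i^\star)\le\varepsilon M$ for $b\in\{0,1\}$. Since $|\partial_{y_i}f_1|\le8\Lambda\nu\le\varepsilon$, we obtain
$$\partial_{y_i}f_0(x^\star,y^\star)\,(bM-y_i^\star)\le2\varepsilon M=\alpha/A .$$
The left side is the corresponding gap of $H$ divided by $A$.

*The gaps in $x$.* Suppose that the gap for some $x_i$ and $b$ exceeds $\alpha$. We construct a deviation that violates (1).

Let $\tau=\delta/\beta\le1$. Obtain $x$ from $x^\star$ by replacing $x_i^\star$ with $x_i^\star+\tau(b-x_i^\star)$. By (5),
$$f_0(x,y^\star)-f_0(x^\star,y^\star)<-2\beta\tau+\tau^2/2\le-\delta, \tag{6}$$
and $\nabla_yf_0$ changes by at most $\tau/M=\nu$. As $\|g^\star\|\le1$, the vector
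$$u=\nabla_yf_0(x^\star,y^\star)-\nabla_yf_0(x,y^\star)-\nu g^\star$$
has norm at most $2\nu$.

Every $\kappa(w^\star_{ij}/s)$ is at most $0$, while $\max\kappa\ge1$. By the intermediate value theorem, moving a register can raise its lock value by any prescribed amount in $[0,1]$. So each coefficient of a sine or cosine in $R$ can be changed, independently, by any amount in $[-1,1]$.

Choose $w$ so that the coefficients of the $i$th sine and cosine change by
$$\frac{u_i}{2\nu}\cos\frac{y_i^\star}\theta\qquad\text{and}\qquad-\frac{u_i}{2\nu}\sin\frac{y_i^\star}\theta,$$
respectively. Then
$$f_1(w,y)-f_1(w^\star,y)=\theta\sum_iu_i\sin\frac{y_i-y_i^\star}{\theta}.$$
At $y^\star$, this difference has value $0$ and gradient $u$. By (6) and the definition of $u$,
$$f((x,w),y^\star)<f^\star-\delta,\qquad\nabla_yf((x,w),y^\star)=(1-\nu)g^\star .$$

The slope after the deviation is at most $(1-\nu)\varepsilon^\star<\varepsilon^\star$. By Proposition 5.1 the max-player cannot move, so $\mathcal L_{\varepsilon^\star}((x,w),y^\star)<f^\star-\delta$. The deviation has length at most
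$$\tau+s\sqrt{4nD}\le\delta/\beta+2\Lambda(2A\varepsilon\delta/\beta^2)^{1/k}\le r .$$
This contradicts (1). ∎

### 6.2 Step 2: The Query Lower Bound

Fact A, as stated, provides only a Lipschitz gradient. We obtain higher derivatives by blending Taylor polynomials, in the manner of Whitney's extension theorem.

**Proposition 6.2.** *Let $\Phi$ be as in Fact A and let $m=2n$. There is a smooth $H$ with $\|\nabla H-\nabla\Phi\|\le\alpha$ on $[0,1]^m$, whose value and first four derivatives are bounded there by $\mathrm{poly}(m/\alpha)$. These can be evaluated exactly at any point with $m+1$ queries to $(\Phi,\nabla\Phi)$.*

*Proof.* Choose a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes near $\mathbb Z$ and equals $1$ at distance at least $1/(2m+2)$ from $\mathbb Z$. Its first four derivatives can be bounded by $\mathrm{poly}(m)$. For a mesh size $\mu\le1$ and $l=0,\dots,m$, let
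$$\chi_l(z)=\prod_{i=1}^m\chi\Big(\frac{z_i}\mu-\frac l{m+1}\Big).$$
Each coordinate contributes a factor below $1$ for at most one $l$. So at every $z$, some $\chi_l(z)$ equals $1$. The functions $\varphi_l=\chi_l/\sum_{l'}\chi_{l'}$ therefore form a partition of unity, with $\|\nabla^a\varphi_l\|\le\mathrm{poly}(m)\mu^{-a}$ for $a\le4$.

Each $\varphi_l$ vanishes near the walls of a shifted grid of mesh $\mu$. In every open cell of that grid which meets the cube, fix a point of the cube. On that cell, let $\Phi_l$ be the first-order Taylor polynomial of $\Phi$ at the fixed point. Set $\Phi_l=0$ elsewhere.

Then $H=\sum_l\varphi_l\Phi_l$ is smooth, and near any point of the cube it is determined by $m+1$ queries. Moreover,
$$\nabla H-\nabla\Phi=\sum_l\varphi_l(\nabla\Phi_l-\nabla\Phi)+\sum_l(\Phi_l-\Phi)\nabla\varphi_l .$$
Within a cell, $\|\nabla\Phi_l-\nabla\Phi\|\le\sqrt m\,\mu$ and $|\Phi_l-\Phi|\le m\mu^2/2$. So the right side has norm at most $\mathrm{poly}(m)\mu$. Taking $\mu=\alpha/\mathrm{poly}(m)$ gives the approximation, and the product rule gives the derivative bounds. ∎

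*Proof of Theorem 3.5.* Apply Proposition 6.2 with $\alpha=\alpha_0/2$. Every $\alpha$-stationary point of $H$ is then $\alpha_0$-stationary for $\Phi$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Writing $g_1,\dots,g_{4n}$ for the gaps of $H$, define
$$\kappa(w)=\prod_{l=1}^{4n}\zeta\big(g_l(w)/\alpha\big),\qquad w\in[0,1]^{2n}.$$
This is a lock, because it equals $1$ at a $0$-stationary point. Every key is $\alpha$-stationary for $H$.

Build $f$ in the general setting. Since $p\le2$, we may take $\Lambda$, and hence $N_0$, to be a fixed polynomial in $n$. Given $N$, choose $n=N^{\Omega(1)}$ with $N_0\le N$. Both players then have dimension at most $5\Lambda^2\le N$.

A query to $(f,\nabla f)$ can be answered with $O(n^2)$ queries to $(\Phi,\nabla\Phi)$. By Lemma 6.1, an equilibrium supplies $4n+1$ candidates, one of which is $\alpha_0$-stationary for $\Phi$. Each candidate is checked with one query. By Fact A, the algorithm makes $2^{n^{\Omega(1)}}=2^{N^{\Omega(1)}}$ queries. ∎

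### 6.3 Step 3: Hardness at Every Order of Smoothness

*Proof of Theorem 3.6.* Let $(H,\alpha)$ be an instance from Fact B. Its gaps are $\mathrm{poly}(n)$-Lipschitz, so some point with $O(\log(n/\alpha))$ bits per coordinate is $\alpha$-stationary. Construct a polynomial-size circuit of AND and NOT gates that accepts exactly the encodings of such points.

Introduce a variable in $[0,1]$ for each wire, and an auxiliary variable for each AND gate. Form the following affine functions:

- $w_a+w_b-2w_o-w_{\rm aux}$, for an AND gate with inputs $a,b$ and output $o$;
- $w_a+w_o-1$, for a NOT gate with input $a$ and output $o$;
- $w_{\rm out}-1$, for the output wire.

Their common Boolean zeros are exactly the accepting computations. With $E$ ranging over these functions, define the quadratic polynomial
$$\kappa(w)=1-100\Big(\sum_lw_l(1-w_l)+\sum_EE(w)^2\Big).$$
It equals $1$ at an accepting computation, so it is a lock.

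If $\kappa(w)>0$, then each coordinate is within $1/50$ of $\{0,1\}$, and each $|E(w)|<1/10$. Rounding changes each $E$ by at most $1/10$ and makes it an integer, hence zero. Every key therefore yields an $\alpha$-stationary point of $H$.

Build $f$ in the quadratic setting. Here $N_0$ is polynomial in the input size. Choose an inverse polynomial $\varepsilon\le1/N_0$ and $\delta=\varepsilon^2$ such that $(\varepsilon\delta)^{-c}\ge2N_0$. Taking $2A$ and $1/\varepsilon$ to be perfect squares makes the coefficients of $f$ and the boxes rational. Then
$$(\varepsilon\delta)^{1/2-c}\ge N_0\big(\delta+\sqrt{\varepsilon\delta}\big).$$
By Lemma 6.1, any equilibrium of this radius yields an $\alpha$-stationary point of $H$ in polynomial time. ∎

## 7 Conclusion and Future Directions

Greedy equilibria can be protected against every deviation in a ball, at a dimension-independent cost, on domains where stationary points are exponentially hard to find. The tractable radius is $\delta+\sqrt{\varepsilon\delta}$ up to polylogarithmic factors, and a Lipschitz gradient alone does not suffice to reach it.

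Several questions remain. We do not claim that the exponent $5/2$ is optimal, and we prove no lower bound in the setting of Theorem 3.4. Our hard instances stretch $\mathcal Y$ in proportion to $1/\varepsilon$, so larger radii may be tractable when its diameter is fixed. Finally, the definition lets the max-player use any greedy path, and $\Gamma$ need not be a trajectory of gradient ascent. It is open what can be guaranteed when the max-player must use gradient ascent itself.

## Appendix A: Proof of Theorem 3.4

Keep the parameters of Section 5, use exact oracles, and write $\lambda(x,y)$ for the largest eigenvalue of $\nabla^2_{yy}f(x,y)$.

Let $e\in[\varepsilon/2,\varepsilon]$. At distance $\tau$ along an $e$-curvature step, the second derivative of $f$ is at least $\sqrt e-\tau\ge0$. So $f$ is nondecreasing along the step, and it rises by at least
$$e^{3/2}/2-e^{3/2}/6\ge\varepsilon^{3/2}/9\ge r. \tag{7}$$
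The last inequality uses $\delta\le\varepsilon^2$.

**Changes to the algorithm.** In Line 1 of Algorithm 1, set $e=\varepsilon/2$. Take the step $\bar y\leftarrow\bar y+\nabla_yf$ whenever $\|\nabla_yf\|\ge e$, and otherwise an $e$-curvature step whenever $\lambda\ge\sqrt e$. Each step gains $\Omega(\varepsilon^2)$. After $O(\varepsilon^{-2})$ steps we therefore have
$$\|\nabla_yf(\bar x,\bar y)\|<e,\qquad\lambda(\bar x,\bar y)<\sqrt e. \tag{8}$$

In Algorithm 2, insert the following between (a) and (b).

- (a′) If $\lambda(x_t,y)>\sqrt e+6h$, let $u_t$ be a corresponding unit eigenvector, set
$$q_t\leftarrow h^{-2}\big(\nabla_xf(x_t,y+hu_t)-2\nabla_xf(x_t,y)+\nabla_xf(x_t,y-hu_t)\big),$$
and go to (d).

**The max-player cannot move at the output.** The analysis of acceptances in Lemma 5.3 is unchanged. It gives the oracle bound, the range of $e$, and the first half of (8). For an accepted pair, test (a′) failed, so
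$$\lambda(x_t,z_t)\le\sqrt e+7h<\sqrt{e+8h}.$$
Here we used $\sqrt{e+8h}-\sqrt e\ge8h$, which holds because $e+8h\le\varepsilon\le1/4$. Thus (8) is preserved, and neither kind of move is available at $(x^\star,y^\star)$.

**Every deviation is answered.** Proposition 5.4 remains true for those $x$ that also satisfy $\lambda(x,y)<\sqrt e$. To see this, for an iteration of type (a′) take
$$\psi_t=u_t^\top\nabla^2_{yy}f(\cdot,y)u_t .$$
Since $f\in\mathcal F_3$, its gradient is $1$-Lipschitz and has norm at most $1$, and $\|q_t-\nabla\psi_t(x_t)\|\le h$. So (2) holds. Also $\psi_t(x_t)-\psi_t(x)\ge6h$. The iteration therefore contributes at least $h$ to (3), like every other $t\notin I$, and the rest of that proof applies.

Now fix $x\in\mathcal X$ with $\|x-x^\star\|\le r$. Let $j$ be the first index below $J$ at which $f(x,y_j)>V-3\delta/4$ or $\lambda(x,y_j)\ge\sqrt{\varepsilon^\star}$, or $j=J$ if there is none. The portion of $\Gamma$ up to $y_j$ is $\varepsilon^\star$-increasing for $f(x,\cdot)$.

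The only case not covered by the proof of Theorem 3.3 is $\lambda(x,y_j)\ge\sqrt{\varepsilon^\star}$. In that case $f(x,y_j)\ge f(x,y^\star)\ge f(x^\star,y^\star)-r$. A curvature step is available at $y_j$, along a top eigenvector of suitable sign. By (7), it raises the value to at least $f(x^\star,y^\star)$. ∎
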